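# On the complexity of a Darboux–Goursat control problem with a cost nonconvex in the state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Bolza problem for a scalar linear Darboux–Goursat equation, with controls in $[0,1]$ and an integrand $g(x,y,z)+\nu u^2$ that need not be convex in $z$. An optimal process is known to exist. Assuming the Exponential Time Hypothesis, we prove that, for Lipschitz $g$ and $\nu=0$, the optimal value cannot be computed to within $\varepsilon$ in time $\exp(O(\varepsilon^{-1}/\log^c(1/\varepsilon)))$, where $c$ is a constant. This holds for every equation with bounded measurable coefficients whose control coefficient has a positive lower bound, in particular for $z_{xy}=u$. For $g$ of Hölder smoothness $s\in(0,2]$ and $\nu\asymp\varepsilon^\theta$, $\theta\in[0,1]$, with $s,\theta$ rational, the exponent is $1/s-(1-\theta)/2$ whenever this number is positive. If the coefficients are Lipschitz and computable in polynomial time, an algorithm attains these exponents up to logarithmic factors.

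## 1. Introduction

For a linear ordinary system $\dot z=A(t)z+B(t)u$ with a compact convex control set, the existence of an optimal process does not require the integrand to be convex in the state. Neither does its efficient approximation. If the dimension is fixed and the data are Lipschitz, dynamic programming on a grid gives the optimal value to within $\varepsilon$ in time polynomial in $1/\varepsilon$ (cf. [1]).

Idczak and Walczak [7, Theorem 4.7] extended the existence statement to Darboux–Goursat systems. We show that, under a standard complexity hypothesis, the statement about approximation has no such extension. It is enough to take one equation and one control:

$$z_{xy}=A_0z+A_1z_x+A_2z_y+Bu\quad\text{a.e. on }K=[0,1]^2,\qquad z(\cdot,0)=z(0,\cdot)=0,\tag{1.1}$$

with the cost functional

$$I(u)=\iint_K\big(g(x,y,z(x,y))+\nu u(x,y)^2\big)\,dx\,dy,\qquad 0\le u\le1.\tag{1.2}$$

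The coefficients are fixed bounded measurable functions of $(x,y)$. The input consists of $g$, the weight $\nu\in[0,1]$ and the accuracy $\varepsilon$.

Our main result is Theorem 4.3. Suppose that $B$ has a positive lower bound and that $g$ ranges over the unit ball of the Hölder space of order $s\in(0,2]$. Let $\nu\asymp\varepsilon^\theta$ with $\theta\in[0,1]$, counting $\nu=0$ as $\theta=1$. We take $s,\theta$ rational and put

$$p=\frac1s-\frac{1-\theta}2.\tag{1.3}$$

If $p>0$ and the Exponential Time Hypothesis (ETH) holds, the optimal value cannot be approximated in time $\exp(O(\varepsilon^{-p}/\log^c(1/\varepsilon)))$. For $s=2$ the same bound holds for a class of quadratic integrands $V(x,y)(z-\zeta(x,y))^2$ with $|V|\le1$.

For Lipschitz coefficients computable in polynomial time, Theorem 5.1 gives an algorithm with running time $\exp(O(\varepsilon^{-p}\log^{5/2}(1/\varepsilon)))$. Under both sets of assumptions, therefore, $p$ is the exact exponent. For instance, with Lipschitz $g$ it equals $1$ when $\nu=0$ and $1/2$ when $\nu=1$.

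The proof in [7] rests on an Ascoli–Arzelà theorem for the set of trajectories. Functions that vanish on the axes and satisfy $|z_{xy}|\le1$ form a set whose $\varepsilon$-entropy in $C(K)$ is $\varepsilon^{-1}$ up to logarithms (cf. [5]). So, for Lipschitz $g$ and $\nu=0$, our lower bound is essentially the size of an $\varepsilon$-net of this compact set. In the worst case, no method does substantially better than searching the whole net.

The existence theory for Darboux–Goursat systems was also developed in [3, 16], where running time is not considered. Upper bounds for global search in Hilbert spaces are given in [6], and convex relaxations of problems with partial differential equations are studied in [15]. Indefinite quadratic programming is NP-hard [13], but there the matrices belong to the input, whereas here only a pointwise cost can be chosen. Papadimitriou and Tsitsiklis [11] showed how discrete hardness limits the approximation of continuous decentralized control problems, and Marx [10] used ETH to bound the dependence of approximation schemes on $\varepsilon$. We know of no earlier superpolynomial lower bound for (1.1)–(1.2).

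The lower bound comes from the invariance of $\partial_x\partial_y$ under the maps $(x,y)\mapsto(\lambda x,y/\lambda)$. A bounded control can raise a plateau of height about $\varepsilon$ over any rectangle of area $\varepsilon$, whatever its proportions. Squares alone would give a planar grid of about $1/\varepsilon$ switches, which can be optimized in time $\exp(O(\varepsilon^{-1/2}))$. Rectangles of all proportions cross one another as in a butterfly graph, and such a graph can simulate any sparse graph.

A correspondence between butterfly graphs and rectangles was used for data structures by Pătraşcu [14], and random routing goes back to Valiant [17]. The main new step is Lemma 3.3, which shows that the sign constraint on the control, together with a pointwise cost, forces every trajectory of low cost to behave like a superposition of plateaus. Section 4 derives the lower bound from it. Section 5 gives the algorithm, which adapts Vavasis's method for quadratic programs [18]. Section 6 applies both results to the physical model of [7].

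## 2. Preliminaries

We use the absolutely continuous functions of two variables described in [7, Section 2]. For such a function $w$ and a rectangle $Q=[x_1,x_2]\times[y_1,y_2]$,

$$F_w(Q):=w(x_2,y_2)-w(x_1,y_2)-w(x_2,y_1)+w(x_1,y_1)=\iint_Qw_{xy}.\tag{2.1}$$

Throughout, $A_0,A_1,A_2,B$ are measurable and bounded in absolute value by $\Lambda\ge1$. The lower bound uses the first of the following conditions, and the algorithm uses the second.

**(H1)** $B\ge1/\Lambda$ a.e. on $K$.

**(H2)** $A_0,A_1,A_2,B$ are Lipschitz, and their values at a dyadic point can be computed to within $2^{-n}$ in time polynomial in $n$ and the length of the point.

The letter $C$ denotes constants depending only on $\Lambda$, on the fixed parameters $s,\theta,d,b$ and, in Section 5, on the data in (H2).

Put $K_\delta=[0,\delta]^2$ for $0<\delta\le1$, and

$$Jl(x,y)=\int_0^x\!\!\int_0^yl,\qquad \mathcal Fl=A_0Jl+A_1\int_0^yl(x,\tau)\,d\tau+A_2\int_0^xl(\tau,y)\,d\tau.$$

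Equation (1.1) says that $z=Jl$ and $l=\mathcal Fl+Bu$. In the norm $\|e^{-\lambda(x+y)}l\|_{L^q(K_\delta)}$, $1\le q\le\infty$, each single integration has norm at most $1/\lambda$. For $\lambda=6\Lambda$, the norm of $\mathcal F$ is therefore at most $1/2$. In the unweighted spaces $L^q(K_\delta)$ we thus have

$$\|(1-\mathcal F)^{-1}\|\le C,\qquad\|\mathcal F\|\le3\Lambda\delta.\tag{2.2}$$

Every control $u$ consequently has a unique trajectory $z_u$, whose restriction to $K_\delta$ is determined by that of $u$. The trajectories are uniformly bounded, so $g$ may be truncated for large $|z|$. By [7, Theorem 4.7], the minimum $I_*$ of (1.2) is attained for every continuous $g$.

Fix a rational $s\in(0,2]$, and let $[\,\cdot\,]_s$ denote the Hölder seminorm on $K\times\mathbb R$. The class $\mathcal C_s$ consists of the functions $g$ with

$$\sup|g|+[g]_s\le1\quad(s\le1),\qquad\sup|g|+\sup|\nabla g|+[\nabla g]_{s-1}\le1\quad(s>1).$$

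The class $\mathcal Q_\varepsilon$ consists of the functions $V(x,y)(z-\zeta(x,y))^2$ with $|V|\le1$, $|\zeta|\le1$, $\operatorname{Lip}\zeta\le1$ and $\operatorname{Lip}V\le1/\varepsilon$. When dealing with $\mathcal Q_\varepsilon$, we set $s=2$.

**Definition 2.1.** Consider a deterministic algorithm that receives $\varepsilon=2^{-k}$, $k\ge1$, and a multiple $\nu\in[0,1]$ of $\varepsilon$, and that may request values of $g$ at dyadic points to any stated number of digits. It *solves the problem* for a class of integrands if, for every $g$ in that class, it returns a number within $\varepsilon$ of $I_*$. Time is measured in bit operations.

Both of our bounds are governed by

$$D=\varepsilon^{-1/s}\Big(\frac{\varepsilon}{\varepsilon+\nu}\Big)^{1/2}\ge2^{-1/2}.\tag{2.3}$$

If $\nu=2^{-\lfloor\theta k\rfloor}$, or if $\nu=0$ and $\theta=1$, then $D\asymp\varepsilon^{-p}$.

ETH asserts that satisfiability of 3-CNF formulas in $n$ variables cannot be decided in time $2^{o(n)}$. We need the following consequence of the sparsification lemma [8] and Dinur's PCP theorem [4]. It is derived, by deterministic reductions, in [2, Theorems 3.1 and 3.2]; see also [10].

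**Theorem 2.2.** *Under ETH there are constants $c_0$ and $0\le\gamma_1<\gamma_2\le1$ such that no algorithm running in time $\exp(O(m/\log^{c_0}m))$ distinguishes graphs with $m$ edges and maximum cut at least $\gamma_2m$ from those with maximum cut at most $\gamma_1m$.*

By a *$d$-system* $\Sigma$ we mean a set of equations $\tau_i\tau'_j=\eta_e$, indexed by distinct pairs $e=(i,j)$, with given signs $\eta_e$. The unknowns $\tau_i,\tau'_j\in\{-1,1\}$ form two separate groups, and each occurs in at least one and at most $d$ equations. Let $\operatorname{def}\Sigma$ be the least possible number of violated equations.

**Corollary 2.3.** *Under ETH there are $d$ and $\gamma>0$ such that no algorithm running in time $\exp(O(m/\log^{c_0}m))$, given a $d$-system with $m$ equations and an integer $q$, distinguishes $\operatorname{def}\Sigma\le q$ from $\operatorname{def}\Sigma\ge q+\gamma m$.*

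**Proof.** Write $\tau_i\tau_j=-1$ for each edge of the graph. Following [12], give each occurrence of an unknown its own copy, and impose equality of the copies along the edges of a loopless bounded-degree multigraph with edge expansion at least $1$. Giving all copies their majority value never increases the number of violations, so the least number of violations is unchanged.

Now replace each equation $\tau_i\tau_j=\eta$ by $\tau_i\tau'=1$ and $\tau_j\tau'=\eta$, with a new unknown $\tau'$. This also preserves the least number of violations. We obtain a $d$-system whose size is proportional to the number of edges. ∎

## 3. Families of crossing rectangles; the butterfly graph

Let $\Sigma$ be a $d$-system with $m$ equations, where $m$ is sufficiently large. Let $L$ be the least positive integer with $2^L\ge mL^2$. Then

$$mL^2\le2^L\le2mL^2,\qquad L\asymp\log m.\tag{3.1}$$

For a binary word $\alpha$, let $|\alpha|$ be its length, $\alpha|_n$ its prefix of length $n$, and $\alpha^-$ the word with the last digit removed. We use three sets of pairs $(\alpha,\beta)$ of words:

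- $\Gamma_0$, the pairs with $|\alpha|+|\beta|\in\{L-2,L-1\}$, empty words being allowed;
- $\Gamma_1$, the pairs with $|\alpha|+|\beta|=L$ and $|\alpha|,|\beta|\ge1$;
- $\Gamma_2$, the pairs with $|\alpha|+|\beta|=L+1$ and $|\alpha|,|\beta|\ge2$.

The *butterfly graph* has vertex set $\Gamma_1$ and edge set $\Gamma_2$, where the edge $(\alpha,\beta)$ joins $(\alpha^-,\beta)$ to $(\alpha,\beta^-)$.

**Lemma 3.1.** *In time polynomial in $m$ one can find a subsystem $\Sigma'$, paths $\pi_e$ $(e\in\Sigma')$ with $L-2$ edges each, and signs $\eta_{e,f}$ on their edges $f$, such that each vertex lies on at most $d$ paths and the function*

$$H(c)=\frac12\sum_{e\in\Sigma'}\ \sum_{f=vv'\in\pi_e}(1-\eta_{e,f}c_vc_{v'}),\qquad c\in[-1,1]^{\Gamma_1},$$

*satisfies*

$$\operatorname{def}\Sigma-5m/L\le\min H\le\operatorname{def}\Sigma.\tag{3.2}$$

*The minimum is attained at a vector of signs.*

**Proof.** We label $\tau_i$ with a word $\beta(i)$ and $\tau'_j$ with a word $\alpha(j)$. Each label consists of the digit $0$ followed by $L-2$ further digits. Regard these digits, and also the indices $i,j$, as elements of the field with $2^{L-2}$ elements. Choose the labels by two independent, uniformly random affine maps of this field, one for each group. Within each group the labels are then uniform and pairwise independent.

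For $e=(i,j)$, let $\pi_e$ be the path with vertices

$$v_n=(\alpha(j)|_n,\ \beta(i)|_{L-n}),\qquad1\le n\le L-1.$$

Its first vertex depends only on $i$, and its last only on $j$. Put $n_0=\lfloor L/2\rfloor$. On this path, call $\tau_i$ the *owner* of $v_n$ for $n\le n_0$, and $\tau'_j$ the owner for $n>n_0$. Give the edge $v_{n_0}v_{n_0+1}$ the sign $\eta_e$ and all other edges the sign $1$.

Two equations *conflict* if their paths have a common vertex to which they assign different owners. If they share no unknown, their paths meet at a given level $n$ with probability $2^{-(n-1)}2^{-(L-n-1)}=4\cdot2^{-L}$. If they share $\tau_i$, a conflict requires two independent labels to agree in their first $n_0+1$ digits. If they share $\tau'_j$, it requires agreement in the first $L-n_0$ digits. Each of these two events has probability at most $2\cdot2^{-L/2}$.

The expected number of equations involved in conflicts is thus at most

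$$m\big(4mL2^{-L}+4d\,2^{-L/2}\big)\le5m/L.$$

We try all $2^{4(L-2)}$ pairs of affine maps, choose one that meets this bound, and let $\Sigma'$ consist of the equations involved in no conflict. Every vertex on the remaining paths has a single owner, so it lies on at most $d$ of them.

Since $H$ is affine in each coordinate, its minimum is attained at a vector of signs. Given values of the unknowns, assign to each owned vertex the value of its owner. Then $H$ counts the violated equations of $\Sigma'$, which proves the upper bound. Conversely, given signs at the vertices, read the unknowns from the ends of the paths. Each violated equation of $\Sigma'$ has an edge on its path that contributes $1$ to $H$. This proves the lower bound. ∎

Next we realize the graph in $K_\delta$. Put $X_\emptyset=[0,\delta]$. For $|\alpha|<L$, divide $X_\alpha$ into seven consecutive intervals:

$$\text{left ramp},\quad P_\alpha^0,\quad X_{\alpha0},\quad P_\alpha^1,\quad X_{\alpha1},\quad P_\alpha^2,\quad\text{right ramp}.$$

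The two ramps and the three *pads* $P_\alpha^i$ each have length $|X_\alpha|/(10L)$, and $|X_{\alpha0}|=|X_{\alpha1}|$. All ramps and pads, over all words, have pairwise disjoint interiors. Since $(1-\frac1{2L})^L\ge\frac12$,

$$\delta2^{-|\alpha|-1}\le|X_\alpha|\le\delta2^{-|\alpha|}.\tag{3.3}$$

Let $\chi(\tau)=140\tau^3(1-\tau)^3$ on $[0,1]$ and $\chi=0$ elsewhere. This is a probability density of class $C^2$. For an interval $P$, let $\chi_P$ be its affine rescaling to a probability density on $P$.

Define $\psi_\alpha$ by $\psi_\alpha(0)=0$ and $\psi_\alpha'=\chi_{\text{left ramp}}-\chi_{\text{right ramp}}$. It equals $1$ between the ramps of $\alpha$ and vanishes outside $X_\alpha$. For $\sigma\in\{-1,1\}^{\Gamma_1}$, put

$$w^\sigma=\sum_{(\alpha,\beta)\in\Gamma_1}\sigma_{(\alpha,\beta)}\psi_\alpha(x)\psi_\beta(y),\qquad\omega=\sum_{(\alpha,\beta)\in\Gamma_1}|\psi'_\alpha(x)|\,|\psi'_\beta(y)|.$$

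At any point, at most one term of $\omega$ is nonzero. Hence

$$|w^\sigma_{xy}|=\omega\le CL^22^L\delta^{-2}.\tag{3.4}$$

We now define a cost that reads the signs from $w^\sigma$. Let $\vartheta:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\vartheta(\tau)=\tau$ on $[0,2]$. Write $\langle\tau\rangle=\vartheta(|\tau|)$ and $\varphi(\tau)=\langle\tau\rangle^2$. The function $\langle\cdot\rangle$ is subadditive, and $\langle\tau\rangle\le|\tau|$.

Choose *sample points* $x_\alpha^i\in P_\alpha^i$ and $y_\beta^j\in P_\beta^j$. For a continuous function $w$, write $w_{\alpha\beta}^{ij}=w(x_\alpha^i,y_\beta^j)$. If $o=(\alpha,\beta)$ is a vertex or an edge, write $w_o=w_{\alpha\beta}^{00}$. Put

$$Z=\sum_{(\alpha,\beta)\in\Gamma_0}\sum_{i,j=0}^2\varphi(w_{\alpha\beta}^{ij}),\qquad H_0=\tfrac12|\Sigma'|(L-2),$$

and consider the quantity

$$L^3Z+H_0-\frac14\sum_{e\in\Sigma'}\ \sum_{f=vv'\in\pi_e}\eta_{e,f}\big(\varphi(w_f)-\varphi(w_v)-\varphi(w_{v'})\big).\tag{3.5}$$

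Let $G(w)$ be its mean when the sample points are drawn independently from the densities $\chi_P$ of their pads. Then

$$G(w)=H_0+\iint_{K_\delta}W\varphi(w),\qquad W(x,y)=\sum W_{\alpha\beta}^{ij}\,\chi_{P_\alpha^i}(x)\chi_{P_\beta^j}(y).\tag{3.6}$$

The coefficients are rational, satisfy $|W_{\alpha\beta}^{ij}|\le L^3$, and vanish unless $(\alpha,\beta)\in\Gamma_0\cup\Gamma_1\cup\Gamma_2$. At any point, at most one term of $W$ is nonzero.

**Lemma 3.2.** *For every vector of signs $\sigma$, we have $G(w^\sigma)=H(\sigma)$.*

**Proof.** On a pad of $\alpha$, the function $\psi_{\alpha'}$ equals $1$ if $\alpha'$ is a prefix of $\alpha$, possibly $\alpha$ itself, and equals $0$ otherwise. For any sample points we therefore have $Z=0$, $w^\sigma_v=\sigma_v$ at each vertex, and $w^\sigma_f=\sigma_v+\sigma_{v'}$ at each edge $f=vv'$. The bracket in (3.5) is $2\sigma_v\sigma_{v'}$. ∎

The next lemma shows that other functions cannot do much better, provided their mixed derivative obeys a one-sided bound.

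**Lemma 3.3.** *Let $w$ be absolutely continuous on $K_\delta$, and suppose that $w_{xy}\ge-\omega-\rho$ a.e., where $0\le\rho\in L^2(K_\delta)$. Then*

$$G(w)\ge\min H-\frac{Cm}L-CL^3\delta^22^{-L}\|\rho\|_{L^2(K_\delta)}^2.\tag{3.7}$$

**Proof.** We prove this bound for (3.5) with arbitrary sample points. For $(\alpha,\beta)\in\Gamma_0$, put

$$\mu_{\alpha\beta}=\iint_{X_\alpha\times X_\beta}\rho,\qquad\xi_{\alpha\beta}=\mu_{\alpha\beta}+\sum_{i,j}\langle w_{\alpha\beta}^{ij}\rangle.$$

Each of these rectangles has area at most $4\delta^22^{-L}$, and a point belongs to at most $2L$ of them. By the Cauchy–Schwarz inequality,

$$\sum_{\Gamma_0}\xi_{\alpha\beta}^2\le CZ+CL\delta^22^{-L}\|\rho\|^2.\tag{3.8}$$

*Vertices.* Let $v=(\alpha,\beta)\in\Gamma_1$, and let $i,j$ be the last digits of $\alpha,\beta$. Put

$$x_-=x_{\alpha^-}^i,\quad x=x_\alpha^0,\quad x_+=x_{\alpha^-}^{i+1},\qquad y_-=y_{\beta^-}^j,\quad y=y_\beta^0.$$

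The only ramp between $y_-$ and $y$ is the left ramp of $\beta$. Among the words of length $L-|\beta|$, only $\alpha$ has ramps between $x_-$ and $x_+$. Its left ramp lies in $[x_-,x]$ and its right ramp in $[x,x_+]$. Thus $\omega$ has integral $1$ over each of $[x_-,x]\times[y_-,y]$ and $[x,x_+]\times[y_-,y]$. By (2.1),

$$w(x,y)-w(x_-,y)-w(x,y_-)+w(x_-,y_-)\ge-1-\mu_{\alpha^-\beta^-},$$

$$w(x_+,y)-w(x,y)-w(x_+,y_-)+w(x,y_-)\ge-1-\mu_{\alpha^-\beta^-}.$$

These inequalities bound $w_v=w(x,y)$ from both sides. The five other values in them are samples for the pairs $(\alpha^-,\beta)$, $(\alpha,\beta^-)$ and $(\alpha^-,\beta^-)$, all of which lie in $\Gamma_0$. If $c_v$ is the point of $[-1,1]$ nearest to $w_v$, we obtain

$$\langle w_v-c_v\rangle\le\xi_{\alpha^-\beta}+\xi_{\alpha\beta^-}+\xi_{\alpha^-\beta^-}.\tag{3.9}$$

*Edges.* Let $f=(\alpha',\beta')\in\Gamma_2$, and put $\alpha=(\alpha')^-$, $\beta=(\beta')^-$. The ends of $f$ are $v=(\alpha,\beta')$ and $v'=(\alpha',\beta)$. Consider the rectangles

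$$Q'=[x_\alpha^0,x_{\alpha'}^0]\times[y_\beta^0,y_{\beta'}^0]\ \subset\ Q=[x_\alpha^0,x_\alpha^2]\times[y_\beta^0,y_\beta^2].$$

The ramps inside the two sides of $Q$ belong to proper extensions of $\alpha$ and of $\beta$. The lengths of two such extensions add up to at least $L+1$, so $\omega=0$ on $Q$. Hence $w_{xy}\ge-\rho$ there, and

$$|w_f-w_v-w_{v'}+w_{\alpha\beta}^{00}|=|F_w(Q')|\le\iint_Q|w_{xy}|\le F_w(Q)+2\mu_{\alpha\beta}.$$

The corners of $Q$ are sample points for $(\alpha,\beta)\in\Gamma_0$. Therefore $\langle w_f-w_v-w_{v'}\rangle\le2\xi_{\alpha\beta}$. With $c_f=c_v+c_{v'}$, this gives

$$\langle w_f-c_f\rangle\le2\xi_{\alpha\beta}+\langle w_v-c_v\rangle+\langle w_{v'}-c_{v'}\rangle.\tag{3.10}$$

*Summation.* For $o\in\Gamma_1\cup\Gamma_2$, put $r_o=\langle w_o-c_o\rangle$. After (3.9) is substituted into (3.10), each $\xi_{\alpha\beta}$ occurs in a bounded number of these inequalities. Hence $\sum r_o^2\le C\sum\xi_{\alpha\beta}^2$.

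Since $|c_o|\le2$, we have $\big|\langle w_o\rangle-|c_o|\big|\le r_o$, and so

$$|\varphi(w_o)-c_o^2|\le r_o(r_o+4)\le L^{-2}+5L^2r_o^2.$$

The double sum in (3.5) contains at most $3mL$ terms $\varphi(w_o)$, and each $o$ occurs at most $2d$ times. Replacing these terms by $c_o^2$ turns (3.5) into $L^3Z+H(c)$. By (3.8), the quantity (3.5) is therefore at least

$$(L^3-CL^2)Z+H(c)-\frac{Cm}L-CL^3\delta^22^{-L}\|\rho\|^2.$$

For large $L$ the first term is nonnegative. ∎

## 4. On the time needed to find the optimal value

The lower bound rests on the following reduction, which uses no complexity hypothesis. Put $c_1=18+19/s$.

**Theorem 4.1.** *Assume (H1), and fix positive integers $d,b$. Let $\Sigma$ be a $d$-system with $m\ge m_0(\Lambda,s,d,b)$ equations, and let $\varepsilon=2^{-k}$ and $\nu$ be as in Definition 2.1, with*

$$D\ge m(\log m)^{c_1}.\tag{4.1}$$

*Then one can construct a rational number $H_0$ and an integrand $g\in\mathcal C_s$ such that*

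$$\Big|I_*-\frac{b\varepsilon}m(\operatorname{def}\Sigma-H_0)\Big|\le\varepsilon.\tag{4.2}$$

*The construction does not use the coefficients of (1.1) and takes time polynomial in $m$ and $k$. Values of $g$ are computable in time polynomial in $m$, $k$ and the length of the query. If $s=2$, one can take $g\in\mathcal Q_\varepsilon$ instead.*

We first define $g$ and check its regularity. Apply Section 3 with $\delta=L^{-6}$. Put $\tilde\nu=\nu+\varepsilon L^{12}$, and let $t$ be the power of two satisfying

$$L^{10}\varepsilon/\tilde\nu\le t^2<4L^{10}\varepsilon/\tilde\nu.\tag{4.3}$$

Then $t\le2/L$. This number will be the size of the controls that produce the plateaus. Define

$$a=\frac{t\delta^2}{L^22^L},\qquad\kappa=L\delta t,\qquad\zeta=J(\kappa+a\omega),$$

$$g(x,y,z)=\frac{b\varepsilon}m\,W(x,y)\,\varphi\Big(\frac{z-\zeta(x,y)}a\Big),\tag{4.4}$$

where $\omega$ and $W$ vanish outside $K_\delta$. By (3.4),

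$$0\le\kappa+2a\omega\le Ct.\tag{4.5}$$

For $\mathcal Q_\varepsilon$ we take $\vartheta(\tau)=\tau$. For $\mathcal C_s$ we define $\vartheta$ by $\vartheta(0)=0$, $\vartheta'(0)=1$ and $\vartheta''(\tau)=-\chi(\tau-2)$. In the second case, $\varphi$ is of class $C^2$ and is constant for $|\tau|\ge3$.

**Lemma 4.2.** *If (4.1) holds and $m$ is large, the function (4.4) belongs to the required class.*

**Proof.** Put $M=L2^L/\delta$, so that $1\le M\le1/a$. By (3.1), (3.3) and (3.6), the derivatives of $W$ of order $n\le2$ are bounded by

$$CL^3\cdot L^22^L\delta^{-2}M^n\le CmL^{19}M^n.$$

By (4.5), $|\zeta|$, $|\nabla\zeta|$ and $|\zeta_{xy}|$ are at most $Ct\le1$. Also $a|\nabla\omega|\le CtM$, so $|\zeta_{xx}|$ and $|\zeta_{yy}|$ are at most $CtM\le1/a$.

For the bounded choice of $\varphi$, the derivatives of $g$ of order $n=0,1,2$ are consequently at most $C\varepsilon L^{19}a^{-n}$. Treating distances below and above $a$ separately, we see that the norm defining $\mathcal C_s$ is at most $C\varepsilon L^{19}a^{-s}$.

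Since $\tilde\nu\le L^{12}(\nu+\varepsilon)$, formulas (2.3) and (4.3) give $t\ge D\varepsilon^{1/s}/L$. Thus $a\ge D\varepsilon^{1/s}/(2mL^{17})$, and

$$\varepsilon L^{19}a^{-s}\le\big(2mL^{17+19/s}/D\big)^s\le CL^{-s}.\tag{4.6}$$

This proves that $g\in\mathcal C_s$ for large $m$.

In the quadratic case, $g=V(z-\zeta)^2$ with $V=b\varepsilon W/(ma^2)$. By (4.6) with $s=2$, we have $|V|\le1$ and $|\nabla V|\le M\le2mL^9\le D\le1/\varepsilon$. ∎

**Proof of Theorem 4.1.** The functions $W$ and $\zeta$ are sums of polynomially many products of explicit piecewise polynomials with rational coefficients, and $\varphi$ is a fixed function of the same kind. This gives the assertions about time.

For a control $u$, put $w=(z_u-\zeta)/a$. By (3.6),

$$I(u)=\frac{b\varepsilon}m\big(G(w)-H_0\big)+\nu\|u\|_{L^2(K)}^2.\tag{4.7}$$

*Upper estimate.* Let the sign vector $\sigma$ minimize $H$, and put $z=\zeta+aw^\sigma$ on $K_\delta$. This function vanishes on the axes. By (3.4) and (4.5), $\kappa\le z_{xy}\le Ct$. By (2.2), $|\mathcal Fz_{xy}|\le C\delta t\le\kappa$ for large $L$. Define

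$$u=\frac{z_{xy}-\mathcal Fz_{xy}}B\quad\text{on }K_\delta,\qquad u=0\quad\text{elsewhere}.$$

Condition (H1) gives $0\le u\le Ct\le1$, and $z_u=z$ on $K_\delta$. By (4.3), $\nu\|u\|^2\le C\nu t^2\delta^2\le C\varepsilon L^{-2}$. Lemma 3.2 and (4.7) now yield

$$I_*\le\frac{b\varepsilon}m(\min H-H_0)+\frac{C\varepsilon}{L^2}.\tag{4.8}$$

*Lower estimate.* Let $u$ be any admissible control, and put $E=\mathcal F\big((z_u)_{xy}\big)$. In this part of the proof, norms are taken in $L^2(K_\delta)$. By (2.2), $\|E\|\le C\delta\|u\|$. Since $Bu\ge0$,

$$w_{xy}\ge-\omega-\rho,\qquad\rho=\frac{\kappa+|E|}a,\qquad\|\rho\|^2\le\frac{C\delta^2}{a^2}\big(\kappa^2+\|u\|^2\big).$$

As $\kappa/t=L^{-5}$, the last error term in (3.7) is at most

$$CL^72^L\,\frac{\kappa^2+\|u\|^2}{t^2}\le\frac{Cm}L+\frac{CmL^9}{t^2}\|u\|^2\le\frac{Cm}L\Big(1+\frac{\tilde\nu}{\varepsilon}\|u\|^2\Big).$$

Moreover, $\|u\|^2\le\delta^2=L^{-12}$, so $\tilde\nu\|u\|^2\le\nu\|u\|^2+\varepsilon$. From Lemma 3.3 and (4.7) we get

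$$I(u)\ge\frac{b\varepsilon}m(\min H-H_0)-\frac{C\varepsilon}L+\Big(1-\frac CL\Big)\nu\|u\|^2.\tag{4.9}$$

For large $L$, inequalities (4.8), (4.9) and (3.2) imply (4.2). ∎

We now combine the reduction with Corollary 2.3. Let $\nu=2^{-\lfloor\theta k\rfloor}$ for a fixed rational $\theta\in[0,1]$, or let $\nu=0$ and $\theta=1$. Assume $p>0$ and put $c=c_0+c_1$. Suppose that, for these values of $\nu$, some algorithm solves the problem for $\mathcal C_s$ or for $\mathcal Q_\varepsilon$ in time $\exp(O(\varepsilon^{-p}/k^c))$.

Take $d,\gamma$ from Corollary 2.3 and an integer $b>4/\gamma$. Let $\Sigma$ be a $d$-system with $m\ge m_0$ equations. Since $D\asymp2^{pk}$, we can choose $k\asymp\log m$ so that (4.1) holds and $\varepsilon^{-p}\le Cm(\log m)^{c_1}$. Run the algorithm on the integrand of Theorem 4.1, answering its queries by direct evaluation. The total time is $\exp(O(m/\log^{c_0}m))$.

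By (4.2), the output determines $\operatorname{def}\Sigma$ to within $2m/b<\gamma m/2$. This contradicts Corollary 2.3 and establishes our main result.

**Theorem 4.3.** *Assume ETH, and let the coefficients of (1.1) be bounded, measurable and satisfy (H1). Let $s\in(0,2]$ and $\theta\in[0,1]$ be rational, with $p=1/s-(1-\theta)/2>0$. There is a constant $c=c(s)$ such that no algorithm solves the problem for $\mathcal C_s$, with $\varepsilon=2^{-k}$ and $\nu=2^{-\lfloor\theta k\rfloor}$, in time*

$$\exp\Big(O\Big(\frac{\varepsilon^{-p}}{\log^c(1/\varepsilon)}\Big)\Big).$$

*The same holds for $\nu=0$, with $p=1/s$. For $s=2$, both assertions also hold for the class $\mathcal Q_\varepsilon$.*

We have made no attempt to optimize the power of the logarithm.

## 5. On an algorithm with the same exponent

**Theorem 5.1.** *Assume (H2). There is an algorithm that solves the problem for $\mathcal C_s$, and for $\mathcal Q_\varepsilon$ when $s=2$, in time*

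$$\exp\big(CD\log^{3/2}(2+D)\log(1/\varepsilon)\big).$$

*It also returns an admissible step control $u$ with $I(u)\le I_*+\varepsilon$.*

In particular, the time is polynomial in the one case $s=2$, $\theta=0$ that Theorem 4.3 excludes. As in [18], we search a grid in the directions where convexity may fail and solve a convex program at each grid point. Two lemmas bound the number of these directions.

For a small $h=2^{-n}$, let $Y_h\subset L^2(K)$ be the space of functions constant on the cells of the square grid of step $h$. Let $\Pi$ be the orthogonal projection onto $Y_h$.

**Lemma 5.2.** *In time polynomial in $1/h$ one can compute the rational matrix of an operator $T:Y_h\to Y_h$ with $\|T\|_{L^2\to L^2}\le C$ such that $S=\Pi JT$ satisfies $\|z_u-S\Pi u\|_\infty\le Ch$ for every admissible $u$.*

**Proof.** Put $z=z_u-z_{\Pi u}$. Integrating its equation, and integrating the first-order terms by parts, we obtain

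$$z=J\big(B(u-\Pi u)\big)+J\big((A_0-\partial_xA_1-\partial_yA_2)z\big)+\int_0^y(A_1z)(x,\tau)\,d\tau+\int_0^x(A_2z)(\tau,y)\,d\tau.$$

The first term is $O(h)$, because each complete cell contributes $O(h^3)$ and the incomplete cells have total area at most $2h$. The weighted supremum norm of Section 2, with $\lambda$ sufficiently large, then gives $\|z\|_\infty\le Ch$.

Approximate the coefficients to within $Ch$ by rational step functions $A_i^h,B^h$. Define $\mathcal F_h:Y_h\to Y_h$ like $\mathcal F$, using $A_i^h$ and rounding the upper limits of integration down to multiples of $h$. Then

$$\|(\mathcal F-\mathcal F_h)l\|_q\le Ch\|l\|_q,\qquad l\in Y_h,\quad q=2,\infty.$$

By (2.2), for small $h$ the operator $1-\mathcal F_h$ has an inverse on $Y_h$ bounded by $C$ in both norms. Put $Tu=(1-\mathcal F_h)^{-1}(B^hu)$.

For admissible $u\in Y_h$, we have $\|(1-\mathcal F)Tu-Bu\|_\infty\le Ch$, and hence $\|z_u-JTu\|_\infty\le Ch$. Finally, $JTu$ has Lipschitz constant at most $C$, so applying $\Pi$ changes it by at most $Ch$. ∎

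The second lemma is the usual hyperbolic cross estimate (cf. [5]).

**Lemma 5.3.** *For each integer $\ell\ge0$ there is an explicit set of at most $(\ell+1)2^\ell$ tensor Haar functions in $Y_h$ such that the orthogonal projection $\mathcal P$ onto their span satisfies*

$$\|(1-\mathcal P)S\|_{L^2\to L^2}^2\le C(\ell+1)4^{-\ell}.$$

**Proof.** On $L^2(0,1)$, let $E_i$ be averaging over the dyadic intervals of length $2^{-i}$. Put $\Delta_0=E_0$ and $\Delta_i=E_i-E_{i-1}$. If $J_1$ denotes integration from $0$, the Poincaré inequality gives $\|\Delta_iJ_1\|\le2^{1-i}$.

We have $\Pi=\sum_{i,j\le n}\Delta_i\otimes\Delta_j$. Let $\mathcal P$ be the part of this sum with $i+j\le\ell$. Its rank is at most $\sum_{i\le\ell}2^i2^{\ell-i}$. By orthogonality,

$$\|(\Pi-\mathcal P)J\|^2\le16\sum_{i+j>\ell}4^{-i-j}\le C(\ell+1)4^{-\ell}.$$

The assertion follows because $\|T\|\le C$. ∎

**Proof of Theorem 5.1.** It suffices to reach accuracy $C\varepsilon$ for small $\varepsilon$. Indeed, dividing $\varepsilon$ by a fixed power of two changes $D$ by a bounded factor and only enlarges $\mathcal Q_\varepsilon$. Take

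$$n=\lceil2k/\min(s,1)\rceil,\qquad h=2^{-n},\qquad r=2^{-\lceil k/s\rceil}.$$

Let the integer $R\le C$ bound all the functions $|z_u|$ and $|S\Pi u|$. For both classes of integrands, a change of size $Ch$ in the arguments changes $g$ by at most $C\varepsilon$ on $K\times[-R,R]$.

Fix a cell with centre $(x,y)$. For $\xi\in r\mathbb Z\cap[-R,R+r]$, request a number $g_\xi$ within $\varepsilon$ of $g(x,y,\xi)$. For $\xi\le R$, put $g'_\xi=(g_{\xi+r}-g_\xi)/r$.

Since $r^s\le\varepsilon$, we have $|g'_\xi|\le C\varepsilon/r$ if $s\le1$, and $|g'_\xi-\partial_zg(x,y,\xi)|\le C\varepsilon/r$ if $s>1$. In either case there is a fixed integer $C_0$ such that

$$|g(x,y,z)-g_\xi-g'_\xi(z-\xi)|\le C_0\varepsilon\big(1+(z-\xi)^2/r^2\big),\qquad|z|\le R.$$

Put $\lambda=C_0\varepsilon/r^2$, and on this cell define

$$\tilde g(z)=\max_{\xi\le R}\big(g_\xi+g'_\xi(z-\xi)-\lambda(z-\xi)^2\big).$$

Then $|\tilde g(z)-g(x,y,z)|\le3C_0\varepsilon$ for $|z|\le R$, and $\tilde g(z)+\lambda z^2$ is a maximum of affine functions.

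For admissible $u\in Y_h$, let

$$\Phi(u)=\iint_K\tilde g(Su)+(\nu+\varepsilon)\|u\|_2^2.$$

Lemma 5.2 gives $|\Phi(u)-I(u)|\le C\varepsilon$ for such $u$. It also gives $\Phi(\Pi u)\le I(u)+C\varepsilon$ for every admissible $u$. It therefore suffices to minimize $\Phi$ to within $C\varepsilon$.

We have $\lambda/(\nu+\varepsilon)\le CD^2$. Lemma 5.3 thus provides a projection $\mathcal P$ with

$$\lambda\|(1-\mathcal P)S\|^2\le\nu+\varepsilon,\qquad N:=\operatorname{rank}\mathcal P\le CD\log^{3/2}(2+D).$$

For $v$ in its range, put $\Phi_v(u)=\Phi(u)+\lambda\|\mathcal PSu-v\|_2^2$. Up to an affine function of $u$, this equals

$$\Big[\iint_K\tilde g(Su)+\lambda\|Su\|_2^2\Big]+\Big[(\nu+\varepsilon)\|u\|_2^2-\lambda\|(1-\mathcal P)Su\|_2^2\Big].$$

The first bracket is convex and piecewise affine, and the second is a nonnegative quadratic form. For rational $v$, minimizing $\Phi_v$ is therefore a convex quadratic program with rational data. Such programs can be solved exactly in polynomial time [9].

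Normalize the Haar functions to take the values $0,\pm1$. The Haar coefficients of $Su$ then lie in $[-R,R]$. Let $v$ run through all elements of the range of $\mathcal P$ with coefficients in $rh\mathbb Z\cap[-R,R]$. Since $N\le h^{-2}$, every $\mathcal PSu$ is within $r$ of one of them in $L^2(K)$.

Solve all these programs and choose the pair $(v,\hat u)$ with the least value. Then

$$\Phi(\hat u)\le\Phi_v(\hat u)\le\min\Phi+\lambda r^2=\min\Phi+C_0\varepsilon.$$

We return $\hat u$ and $\Phi(\hat u)$. There are $(1+2R/(rh))^N\le\exp(CNk)$ programs, each of size polynomial in $1/\varepsilon$. ∎

## 6. On the gas filter model

In [7, Section 5], the controlled absorption of a gas in a filter is modelled, in the notation of that paper, by

$$z_{xt}+\beta\gamma z_x+\frac{\beta}{v(x,t)}z_t=\frac{\gamma\beta^2y_0}{v_0}\exp\Big(-\frac{\beta x}{v_0}\Big)u,\qquad z(x,0)=z(0,t)=0.\tag{6.1}$$

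Suppose that the constants $\beta,\gamma,y_0,v_0$ are positive, that the flow speed $v$ is measurable with a positive lower bound, and that $u$ takes values in $[0,1]$. Then (H1) holds, so Theorem 4.3 applies to each such filter, even one with constant speed.

In particular, the filter has an optimal process for every cost $\iint_K g(x,t,z)$ with $g\in\mathcal C_1$. Under ETH, however, no algorithm finds the optimal value of all these costs to within $\varepsilon$ in time $\exp(O(\varepsilon^{-1}/\log^c(1/\varepsilon)))$. If the coefficients of (6.1) also satisfy (H2), Theorem 5.1 finds it in time $\exp(O(\varepsilon^{-1}\log^{5/2}(1/\varepsilon)))$.
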